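# Optimal Approximate Entropy Reducts Are Complete for P^NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of solving exactly the strength and sensitivity versions of Ślęzak's Approximate Entropy Reduction Principle, both known to be NP-hard. For every rational threshold $\varepsilon\in[0,1)$, finding an optimal reduct is $\mathrm{FP^{NP}}$-complete, and deciding whether an attribute occurs in one is $\Delta_2^p$-complete. This holds for unweighted tables with binary attributes and $\lfloor 1/(1-\varepsilon)\rfloor+1$ decision classes, the least possible number. If the minimized cost is Rényi entropy of rational order $\alpha\ge0$, the latter problem is $\Theta_2^p$-complete for $\alpha=0,2,3,\dots$ and $\Delta_2^p$-hard for all other orders. We also show that, with no bound on the number of decision classes, the largest number of optimal entropy values of an $N$-object table, as $\varepsilon$ varies, is $\exp\big((2\pi/\sqrt3+o(1))\sqrt{N/\ln N}\big)$.

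## 1. Introduction

A subset of attributes of a data table induces a collection of decision rules. In the theory of *rough sets* one looks for subsets whose rules are simple and still describe the decision well. The *Approximate Entropy Reduction Principle (AERP)* of Ślęzak [13] expresses both demands by entropy. It minimizes $H(B)$ over the subsets $B$ whose conditional entropy $H(d/B)$ is within a given tolerance of the best possible. This maximizes the geometric average of the *strength* of the rules. A second version minimizes $H(B/d)$ and so maximizes the geometric average of their *sensitivity*.

Both versions are proved NP-hard in [13], together with minimization of the number of attributes and of the number of rules. These results extend the NP-hardness of shortest exact reducts [12]. NP-hardness is also known for other entropy based tasks of feature selection [8, 10] and for the information bottleneck [3]. We know of no published result that separates the problems of [13] from each other, or that proves AERP hard for a class above NP.

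The natural framework for this question is due to Krentel [7]. An optimum that is a polynomially bounded integer can be computed with logarithmically many queries to an NP oracle. The classical problems complete for polynomially many queries, such as the travelling salesman problem, use weights written in binary. A decision table has no weights: its statistics are counts of rows. One could therefore expect AERP to be of the first kind.

We show that it is of the second kind, which is the strongest possible lower bound of this type. The harmonic and arithmetic averages of strength lead to $\Theta_2^p$-complete problems, while the geometric average, which lies between them, leads to a $\Delta_2^p$-complete one. Unless these classes coincide, the reductions from dominating sets in [13] cannot be reversed.

The main tool is a density theorem. Every number in $[0,1]$ is within $2^{-k}$ of an integer combination of the numbers $n\ln n$, with both $n$ and the coefficients polynomial in $k$. Related results exist for square roots. Qian and Wang [11] construct small nonzero sums by cancellation of Taylor terms. Iyer [6] approximates arbitrary numbers modulo one by a greedy expansion in small sums, a step we also use. Those bounds concern a fixed number of terms and give polynomially small errors, whereas we need exponentially small ones. Our proof gives no efficient way to find the combination, so our reduction makes the optimal reduct itself supply it.

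The paper is organized as follows. In Section 2 we recall the entropy measures and the reducts optimal for them. In Section 3 we count the values of entropy and prove the density theorem. In Section 4 we give the upper bounds, encode weighted hitting sets in decision systems, and derive the lower bounds.

## 2. Reducts and their costs

### 2.1. Entropies in decision systems

A *decision system* $\mathbb A=(U,A\cup\{d\})$ consists of a set $U$ of $N$ objects, a set $A$ of conditional attributes, and a decision $d$. Attributes are functions on $U$, and the input lists all their values. A set $B$ of attributes partitions $U$ into the family $U/B$ of classes of objects that agree on $B$. We write $\log$ for $\log_2$ and put

$$H(B)=-\sum_{E\in U/B}\frac{|E|}{N}\log\frac{|E|}{N},\qquad H(C/B)=H(B\cup C)-H(B).$$

The system is *consistent* if $H(d/A)=0$. Entropy is represented exactly by an integer with $O(N\log N)$ bits:

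$$\Pi(B)=\prod_{E\in U/B}|E|^{|E|},\qquad H(B)=\log N-\frac1N\log\Pi(B).\tag{1}$$

The *Rényi entropy* of order $\alpha\ge0$ is defined by $H_1=H$ and

$$H_\alpha(B)=\frac1{1-\alpha}\log\sum_{E\in U/B}(|E|/N)^\alpha\qquad(\alpha\neq1).$$

The rule induced by an object of the class $E$ has strength $|E|/N$. Thus $2^{-H_\alpha(B)}$ is the power mean, with exponent $\alpha-1$, of the strengths over all objects. Orders $0,1,2$ give the harmonic, geometric and arithmetic averages. Moreover, $H_0(B)$ is the logarithm of the number $|U/B|$ of rules. We will use the standard bounds

$$-\log\max_{E\in U/B}(|E|/N)\le H_\alpha(B)\le\log|U/B|.\tag{2}$$

To treat all orders together, let

$$\varphi_1(x)=x\ln x,\qquad \varphi_\alpha(x)=\frac{x^\alpha-x}{\alpha-1}\quad(\alpha\ne1),\qquad \Phi_\alpha(B)=\sum_{E\in U/B}\varphi_\alpha(|E|).$$

For fixed $N$ and $\alpha$, the entropy $H_\alpha(B)$ is a strictly decreasing function of $\Phi_\alpha(B)$. We have $\varphi_\alpha(1)=0$ and $\varphi_\alpha(x)>0$ for $x>1$. For $x,L>0$, direct calculation gives

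$$\varphi_\alpha''(x)=\alpha x^{\alpha-2},\qquad \varphi_\alpha(Lx)=L^\alpha\varphi_\alpha(x)+\varphi_\alpha(L)\,x.\tag{3}$$

**Definition 2.1.** An order $\alpha\geq0$ is *regular* if $\varphi_\alpha$ is a polynomial, that is, if $\alpha\in\{0,2,3,\dots\}$. Otherwise it is *singular*.

Shannon entropy has the only singular integer order.

### 2.2. Optimal approximate entropy reducts

By a *cost* $K$ we mean one of the functions $H_\alpha(B)$ or the function $H(B/d)$. Each cost is monotone under inclusion.

**Definition 2.2.** (cf. [13]) Let $\varepsilon\in[0,1)$ and $\delta=-\log(1-\varepsilon)$. A subset $B\subseteq A$ is *feasible* if

$$H(d/B)\le H(d/A)+\delta.$$

It is a *$K$-optimal reduct* if it minimizes $K$ among the feasible subsets and has the fewest elements among all such minimizers.

By monotonicity, no proper subset of an optimal reduct is feasible. For $K=H(B)$, $H(B/d)$ and $H_0(B)$, the search for an optimal reduct is, respectively, the problem StHεDRP, SeHεDRP and MRHεDRP of [13].

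Let $r(\varepsilon)=\lfloor1/(1-\varepsilon)\rfloor+1$, which equals $2$ for $\varepsilon<1/2$. If there are fewer than $r(\varepsilon)$ decision classes, then $H(d)\le\delta$, and the empty set is the optimal reduct. Any hardness result therefore needs at least $r(\varepsilon)$ classes.

## 3. Values of entropy

### 3.1. The number of values

For regular $\alpha$, the cost $H_\alpha$ takes polynomially many values on $N$ objects. Let $\nu(N)$ be the number of values of Shannon entropy on partitions of $N$ objects. This sequence is studied by Moon and Rosenberg [9], who show that it is superpolynomial. The lower bound by partitions into primes, used below, is known (see [9] and OEIS A383683). We add a matching upper bound and observe that all the values can be optimal in a single table.

**Theorem 3.1.** The maximum, over decision systems with $N$ objects, of the number of optimal values of $H(B)$ obtained as $\varepsilon$ ranges over $[0,1)$ equals

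$$\nu(N)=\exp\Big(\big(2\pi/\sqrt3+o(1)\big)\sqrt{N/\ln N}\Big).\tag{4}$$

**Proof:**
The maximum is clearly at most $\nu(N)$. Take $U=\{1,\dots,N\}$ and $d(u)=u$, and let the attributes be the indicators of $\{1,\dots,i\}$ for $i<N$. Their subsets induce all partitions into intervals, hence all $\nu(N)$ values. Feasibility means $H(B)\ge\log N-\delta$. So each value $h$ is optimal for $\delta=\log N-h$.

Let $\rho(N)$ count the multisets of primes with sum at most $N$. By Hardy and Ramanujan [4], the natural logarithm of the number of partitions of $N$ into primes is asymptotic to $2\pi\sqrt{N/(3\ln N)}$. The same then holds for $\ln\rho(N)$.

By (1), $\nu(N)$ counts the products $\prod n_i^{n_i}$ with $\sum n_i=N$. Distinct multisets of primes, padded with ones, give distinct products. Hence $\nu(N)\ge\rho(N)$.

For the upper bound, put $y=N^{1/3}$. Fewer than $y$ parts exceed $y^2$, so these parts can be chosen in at most $(N+1)^y$ ways. Consider the product over the other parts. The exponents of the primes $p\le y$ in it can be chosen in at most $(N^2+1)^y$ ways.

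A part $n\le y^2$ has at most one prime factor $p>y$, counted with multiplicity. If it has one, it contributes $n$, a multiple of $p$, to the exponent of $p$. The exponents of the primes $p>y$ therefore have the form $pm_p$, with $\sum pm_p\le N$. This leaves at most $\rho(N)$ choices. Thus $\nu(N)\le\rho(N)\exp(O(N^{1/3}\ln N))$, which gives (4). □

### 3.2. Density of values

A large number of values does not suffice for a reduction. We need values in prescribed, exponentially short intervals. In this subsection $\alpha$ is a fixed singular order, $\varphi=\varphi_\alpha$, and all constants depend only on $\alpha$.

We use two classical facts. The first follows from Cauchy's estimates. If $f$ is holomorphic and bounded by $Q$ on a closed disc, then its Taylor polynomial of degree less than $2k$ at the centre has error at most $2Q4^{-k}$ on the concentric disc of half the radius. The second is Markov's inequality [1]: a real polynomial $P$ of degree at most $n$ satisfies $\max|P'|\le(2n^2/\ell)\max|P|$ on any interval of length $\ell$.

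**Lemma 3.1.** Let $k$ be sufficiently large. For each $j=0,\dots,k$ there is a number $\theta_j\in[2^{-j-1},2^{-j}]$ that is a linear combination of $\varphi(2),\dots,\varphi(k^{12})$ with coefficients in $\{-1,0,1\}$.

**Proof:**
Put $D=k^3$, $h=D^{-2}$ and $L=96k^2/h=96k^8$.

*Step 1: cancellation of moments.* We begin with the usual pigeonhole argument for the Prouhet–Tarry–Escott problem (cf. [2]). Assign to each subset of $\{0,\dots,D-1\}$ its power sums of degrees $0,\dots,2k-1$. There are at most $(D^{2k}+1)^{2k}<2^D$ such vectors, so two subsets share one. Subtract their indicators and translate the first nonzero entry to position $0$. We obtain $c_0,\dots,c_{D-1}\in\{-1,0,1\}$ with $c_0\ne0$ and

$$\sum_a c_aP(a)=0\quad\text{for every polynomial }P\text{ of degree less than }2k.\tag{5}$$

The function

$$F(z)=\sum_a c_a\varphi(z+a)$$

is holomorphic for $\operatorname{Re}z>0$. Let $Q$ be the supremum of $|\varphi(z)|$ over $\operatorname{Re}z>0$, $|z|\le8D$. Then $Q=k^{O(1)}$. Put $\eta=2DQ4^{-k}$.

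For $x\in[4D,4D+1]$, expand $\varphi$ in the disc of radius $2D$ around $x$. By (5), the Taylor polynomial contributes nothing to $F(x)$. Hence

$$|F(x)|\le\eta\qquad\text{for }x\in[4D,4D+1].\tag{6}$$

*Step 2: a point where $F$ is not small.* Let $m=\lceil\alpha\rceil+1$. By (3), $\varphi^{(m)}(x)=\gamma x^{\alpha-m}$, where $\gamma\ne0$ because $\alpha$ is singular. Note that $\alpha-m\le-1$.

The $m$-th forward difference with step $h$ satisfies $\Delta_h^m\varphi(x)=h^m\varphi^{(m)}(\xi)$ for some $\xi\in[x,x+mh]$. Therefore

$$|\Delta_h^m\varphi(h)|\ge|\gamma|(m+1)^{\alpha-m}h^\alpha,\qquad |\Delta_h^m\varphi(h+a)|\le|\gamma|h^{\alpha+1}\quad(a\ge1).$$

Since $c_0\ne0$ and $Dh=1/D$, for large $k$ we get

$$|\Delta_h^mF(h)|\ge\tfrac12|\gamma|(m+1)^{\alpha-m}h^\alpha.$$

This difference combines the values $F(h),\dots,F((m+1)h)$ with coefficients of total absolute value $2^m$. So there are a constant $\kappa>0$ and a point $x_0\in[h,1]$ such that

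$$|F(x_0)|\ge\kappa h^\alpha.\tag{7}$$

*Step 3: every intermediate scale persists on an interval.* Let $s=2^{-j}L^{-\alpha}$. For large $k$, uniformly in $j\le k$, we have

$$8\eta\le2^{-k}L^{-\alpha}\le s\le(96k^2)^{-\alpha}h^\alpha\le\kappa h^\alpha.$$

By (6) and (7), there is a largest $x_*\in[x_0,4D]$ with $|F(x_*)|=s$. Then $|F|\le s$ on $[x_*,4D+1]$.

Let $P$ be the Taylor polynomial of $F$ at $x_*$ of degree less than $2k$. On the disc of radius $h/2$ around $x_*$ we have $|F|\le DQ$. On the interval $[x_*,x_*+h/4]$ it follows that $|F-P|\le\eta\le s/8$, and so $|P|\le9s/8$. Markov's inequality on this interval gives

$$|P'|\le\frac{2(2k)^2}{h/4}\cdot\frac{9s}8=\frac{36k^2s}{h}=\frac{3sL}8.$$

As $|P(x_*)|=s$, we conclude that

$$s\ge|F(x)|\ge s-\frac{3s}8-\frac s8=\frac s2\qquad\text{for }x\in[x_*,x_*+1/L].\tag{8}$$

*Step 4: passing to integers.* The interval in (8) contains a point $x=Y/L$ with $Y$ a positive integer. By (3) and (5),

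$$\sum_ac_a\varphi(Y+La)=L^\alpha F(x)+\varphi(L)\sum_ac_a(x+a)=L^\alpha F(x).$$

By (8), the absolute value of this sum lies in $[2^{-j-1},2^{-j}]$. The arguments $Y+La$ are distinct positive integers not exceeding $6DL=576k^{11}\le k^{12}$. Since $\varphi(1)=0$, the sum or its negative is the required $\theta_j$. □

**Theorem 3.2.** For each singular $\alpha$ there is $k_0$ with the following property. For every $k\ge k_0$ and $\tau\in[0,1]$ there are integers $q_n$ such that $|q_n|\le4k$ and

$$\Big|\sum_{n=2}^{k^{12}}q_n\varphi_\alpha(n)-\tau\Big|\le2^{-k}.$$

**Proof:**
Start from $\tau$. For $j=0,\dots,k$ in turn, subtract $\theta_j$ as many times as possible while keeping the remainder nonnegative. After stage $j$ the remainder is below $\theta_j\le2^{-j}$. Since $\theta_0\geq1/2$ and $\theta_{j+1}\ge2^{-j-2}$, every stage uses at most three subtractions. Each $\varphi_\alpha(n)$ thus receives a coefficient of absolute value at most $3(k+1)\le4k$. □

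## 4. Complexity of the optimal reduction

### 4.1. Definitions and upper bounds

The class $\Delta_2^p=\mathrm{P^{NP}}$ consists of the languages decidable in polynomial time with an NP oracle, and $\mathrm{FP^{NP}}$ is the corresponding class of functions. The class $\Theta_2^p$ allows only logarithmically many queries.

A search problem is *$\mathrm{FP^{NP}}$-hard* if every function in $\mathrm{FP^{NP}}$ can be computed in polynomial time with one call to it, whichever valid solution is returned. It is *$\mathrm{FP^{NP}}$-complete* if, in addition, a solution can be found in $\mathrm{FP^{NP}}$. Hardness of languages refers to polynomial time many-one reductions.

**Definition 4.1.** Let $\varepsilon$ and a cost $K$ be fixed. The *Optimal Reduct Membership Problem* $\mathrm{ORMP}(K,\varepsilon)$ asks, for a given decision system and an attribute $a$, whether $a$ belongs to some $K$-optimal reduct.

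We rely on the following results.

- For a Boolean formula $\psi$, let $\operatorname{lexmax}(\psi)$ be its lexicographically greatest satisfying assignment, or the zero assignment if there is none. Computing it is $\mathrm{FP^{NP}}$-complete, and deciding whether its last bit is $1$ is $\Delta_2^p$-complete. It cannot be computed in polynomial time with logarithmically many NP queries unless $\mathrm P=\mathrm{NP}$ [7].
- Deciding whether a given vertex belongs to some minimum vertex cover of a given graph is $\Theta_2^p$-complete [5].

**Proposition 4.1.** Let $\varepsilon\in[0,1)$ be rational. For $K=H(B)$ and $K=H(B/d)$, an optimal reduct can be found in $\mathrm{FP^{NP}}$, and $\mathrm{ORMP}(K,\varepsilon)\in\Delta_2^p$. For regular $\alpha$, $\mathrm{ORMP}(H_\alpha,\varepsilon)\in\Theta_2^p$.

**Proof:**
By (1), feasibility of $B$ is the inequality

$$(1-\varepsilon)^N\frac{\Pi(B)}{\Pi(B\cup\{d\})}\le\frac{\Pi(A)}{\Pi(A\cup\{d\})},$$

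which can be tested in polynomial time. Minimizing $H(B)$ means maximizing $\Pi(B)$, and minimizing $H(B/d)$ means maximizing $\Pi(B\cup\{d\})$. Binary search with an NP oracle finds this maximum, and then the least cardinality attaining it. One further query decides membership, and $|A|$ further queries produce a reduct.

For regular $\alpha$ we search instead over the integer $\sum_E|E|^\alpha\le N^{\alpha+1}$. Both searches then take logarithmically many queries. □

### 4.2. Hitting sets in decision systems

An instance of our auxiliary problem consists of a nonempty finite set $X$, a family $\mathcal C$ of nonempty subsets of $X$, and a list $\Lambda_x$ for each $x\in X$. Each list is nonempty and consists of integers $n\ge2$ written in unary. A *hitting set* is a subset $T\subseteq X$ that meets every member of $\mathcal C$. Its weight is

$$w_\alpha(T)=\sum_{x\in T}\ \sum_{n\in\Lambda_x}\varphi_\alpha(n).$$

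It is *$\alpha$-optimal* if it has the least weight and, subject to this, the fewest elements.

We encode hitting constraints by pairs of objects that must be discerned, as is standard since [12]. We must also prevent the tolerance $\delta$ from being spent on violated constraints. For this we add a large part of the table that uses up the tolerance. Its decision is hidden by parity secret sharing, so that recovering it is too costly.

**Lemma 4.1.** Fix a rational $\varepsilon\in[0,1)$. From an instance as above one can construct, in polynomial time, a consistent decision system with at most $r(\varepsilon)$ decision classes and binary conditional attributes $A=X\cup I\cup S$, such that:

1. For every $\alpha\ge0$, the $H_\alpha$-optimal reducts are exactly the sets $I\cup T$, where $T$ is an $\alpha$-optimal hitting set.
2. The costs $H(B/d)$ and $H(B)$ have the same optimal reducts.
3. For each of these two costs $K$, the number $(N\ln2)\,K(I\cup T)-w_1(T)$ is the same for all hitting sets $T$.

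**Proof:**
Write $r=r(\varepsilon)$, so that $r\ge2$ and $\log r>\delta$. The universe has two parts $U_0,U_1$, of sizes $N_0,N_1$. Every unspecified value of a conditional attribute is $0$. The integers $p$ and $Z$ are chosen below.

*The part $U_0$.* We first create the following blocks.

- For each $C\in\mathcal C$, a *test block* of $2p$ objects. Half of them have decision $1$. The others have decision $2$ and value $1$ on all attributes in $C$.
- For each $x\in X$, each entry $n$ of $\Lambda_x$ and each $i=2,\dots,n$, a *weight block* of $i$ objects with decision $1$. Attribute $x$ equals $1$ on exactly one of them.

Number these blocks $1,\dots,J$. If needed, add one-object blocks with decision $1$ to get $J\ge3$. Let $I=\{e_1,\dots,e_J\}$, and put $e_j=1$ on block $j$.

For each $j$ we also add a *guard block* of $2p$ objects. Half of them have decision $1$ and value $1$ on all of $I$. The others have decision $2$ and value $1$ on $I\setminus\{e_j\}$.

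If $n_0$ denotes the size of $U_0$ for $p=1$, then $N_0\le n_0p$.

*The part $U_1$.* Put $t=\lceil\log(3J+2)\rceil+2$ and $R=2^{rt}=J^{O(1)}$. The objects are the pairs $(z,b)$ with $1\le z\le Z$ and $b\in\{0,1\}^{r\times t}$, so $N_1=ZR$. The decision of $(z,b)$ is $g(z)$, for a function $g$ with values in $\{1,\dots,r\}$.

The set $S$ consists of $r$ groups $\{s_{i,0},\dots,s_{i,t}\}$. On $U_1$ we put

$$s_{i,l}=b_{i,l}\quad(l\ge1),\qquad s_{i,0}=[g(z)=i]\oplus b_{i,1}\oplus\dots\oplus b_{i,t},$$

where $[\cdot]$ denotes the truth value.

*The parameters.* Fix a positive integer $\lambda$ with $\lambda(\log r-\delta)>\delta$. Let $p$ be the least power of two for which $Z=\lambda rn_0p$ satisfies $R(\log Z+2)\le2p$. Both numbers are polynomially bounded. Since $N_1\ge\lambda RN_0$, we have

$$N_0/N\le2^{-t},\qquad N_1\log r>\delta N.\tag{9}$$

Let $H(g)$ be the entropy of $g(z)$ for uniform $z$. Start with $g\equiv1$ and change one value at a time towards an equidistributed function, which takes at most $Z$ steps. Consecutive values of $n\log n$, for $0\le n\le Z$, differ by a number in $[0,\log Z+2]$. So each step raises $N_1H(g)$ by at most $R(\log Z+2)\le2p$.

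By (9), $N_1H(g)$ eventually exceeds $\delta N$. We stop just before this first happens, and obtain

$$0\le\delta N-N_1H(g)<2p.\tag{10}$$

The required comparisons take polynomial time, as in Proposition 4.1.

*Feasible subsets.* The number of ones on $I$ is $0$ in $U_1$, is $1$ in the numbered blocks, and is $J$ or $J-1$ in the guard blocks. Thus $I$ separates these three regions. It also separates the numbered blocks from each other and determines the decision on the union of the guard blocks. Any hitting set determines the decision within each test block, and $S$ determines it on $U_1$. The system is therefore consistent, and feasibility means $NH(d/B)\le\delta N$.

Call $B$ *plain* if it contains no complete group of $S$. For fixed $z$, the attributes in $B\cap S$ are then independent uniform bits. Hence a plain $B$ is independent of $d$ on $U_1$.

Suppose that a plain $B$ omits some $e_j$ or is disjoint from some $C\in\mathcal C$. Then it is constant on the corresponding guard or test block. Conditioning additionally on the partition of $U$ into the blocks and $U_1$ cannot increase entropy. By (10),

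$$NH(d/B)\ge N_1H(g)+2p>\delta N.$$

In the remaining case, $I\subseteq B$ and $B\cap X$ is a hitting set. Then $NH(d/B)=N_1H(g)\le\delta N$. These are therefore exactly the plain feasible sets. Deleting the attributes of $S$ from such a set preserves feasibility and increases no cost. So a plain optimal reduct has the form $I\cup T$, with $T$ a hitting set.

*Optimal reducts are plain.* The feasible set $I\cup X$ induces at most $2J+(J+1)+1$ classes. Each of its costs is at most $\log(3J+2)\le t-2$.

A set $B$ that is not plain contains $s_{i,1},\dots,s_{i,t}$ for some $i$. By (9), each of its classes has at most $2^{-t}N_1+N_0\le2^{1-t}N$ objects. By (2), $H_\alpha(B)\ge t-1$. These $t$ bits are also uniform and independent of $d$ on $U_1$, whence $H(B/d)\ge tN_1/N\ge t-1$. So $B$ is not optimal for any cost.

*The cost of $I\cup T$.* Adding a hitting set $T$ to $I$ halves each test block and splits one object off each weight block of each $x\in T$. No other class changes. Since $\varphi_\alpha(1)=0$, the blocks of a list entry $n$ lower $\Phi_\alpha$ by

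$$\sum_{i=2}^n\big(\varphi_\alpha(i)-\varphi_\alpha(i-1)\big)=\varphi_\alpha(n).$$

Consequently,

$$\Phi_\alpha(I\cup T)=\Phi_\alpha(I)-|\mathcal C|\big(\varphi_\alpha(2p)-2\varphi_\alpha(p)\big)-w_\alpha(T).$$

Only the last term depends on $T$, which proves claim 1. Claims 2 and 3 follow from the identities

$$H(B)=\log N-\frac{\Phi_1(B)}{N\ln2},\qquad H(B/d)=H(B)+H(d/B)-H(d),$$

because $H(d/I\cup T)$ does not depend on the hitting set $T$. □

### 4.3. Lower bounds

All hardness statements below hold for consistent systems with binary conditional attributes and at most $r(\varepsilon)$ decision classes.

**Theorem 4.1.** For every rational $\varepsilon\in[0,1)$ and regular $\alpha$, $\mathrm{ORMP}(H_\alpha,\varepsilon)$ is $\Theta_2^p$-complete.

**Proof:**
Given a graph, let $X$ be its vertex set and $\mathcal C$ its edge set, and let every list consist of the single entry $2$. The $\alpha$-optimal hitting sets are the minimum vertex covers. Lemma 4.1 and [5] give hardness, and Proposition 4.1 gives the upper bound. □

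**Theorem 4.2.** Let $\varepsilon\in[0,1)$ be rational. Let $K=H_\alpha$ for a rational singular $\alpha$, or let $K=H(B/d)$. Then finding a $K$-optimal reduct is $\mathrm{FP^{NP}}$-hard, and $\mathrm{ORMP}(K,\varepsilon)$ is $\Delta_2^p$-hard.

For $K=H(B)$ and $K=H(B/d)$, these problems are complete for the respective classes. In particular, StHεDRP and SeHεDRP are $\mathrm{FP^{NP}}$-complete.

**Proof:**
Take $\alpha=1$ if $K=H(B/d)$, and write $\varphi=\varphi_\alpha$. Let $\psi(x_1,\dots,x_l)$ be a Boolean formula. We may assume that the zero assignment satisfies it, since adding that assignment does not change $\operatorname{lexmax}(\psi)$. Put

$$\tau(x)=1-\sum_{i=1}^l2^{-i}x_i.$$

Then $\operatorname{lexmax}(\psi)$ minimizes $\tau$ over the satisfying assignments, and distinct assignments have values at least $2^{-l}$ apart.

*A circuit tying $\tau$ to a weight.* Let $k=\max(l+3,k_0)$ and $M=k^{12}$. Introduce Boolean variables $y_{n,i}$ for $2\le n\le M$ and $1\le i\le8k$, and define

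$$q_n(y)=\sum_{i=1}^{8k}y_{n,i}-4k,\qquad W(y)=\sum_{n=2}^Mq_n(y)\varphi(n).$$

As $\alpha$ is rational, we can compute in polynomial time dyadic approximations of all $\varphi(n)$ with error at most $2^{-k}/(4kM)$. Using them in place of $\varphi(n)$ gives a function $\widetilde W$ with $|\widetilde W-W|\le2^{-k}$. Construct a polynomial size circuit that accepts $(x,y)$ iff

$$\psi(x)\text{ holds}\qquad\text{and}\qquad|\widetilde W(y)-\tau(x)|\le2^{1-k}.$$

By Theorem 3.2, every satisfying $x$ extends to an accepted pair. Every accepted pair satisfies

$$|W(y)-\tau(x)|\le3\cdot2^{-k}\le\tfrac38\cdot2^{-l}.\tag{11}$$

Hence each accepted pair that minimizes $W(y)$ has $x=\operatorname{lexmax}(\psi)$. The construction uses only the existence of suitable coefficients $q_n$ and does not compute them.

*A hitting set instance.* Add a variable for each gate, and express acceptance by a CNF formula $\Gamma$, with $v$ variables in total. Let $X$ be the set of the $2v$ literals. Let $\mathcal C$ consist of the clauses of $\Gamma$ and the $v$ pairs of opposite literals.

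Choose a polynomially bounded integer $\beta$ such that

$$\beta\varphi(2)>8k\sum_{n=2}^M\varphi(n).\tag{12}$$

Give each literal a list of $\beta$ copies of $2$. Append the entry $n$ to the list of each positive literal $y_{n,i}$.

Every hitting set has at least $v$ elements. Those with exactly $v$ elements are the sets of true literals of the assignments satisfying $\Gamma$, and such assignments exist. The weight of such a set is

$$v\beta\varphi(2)+4k\sum_{n=2}^M\varphi(n)+W(y).\tag{13}$$

By (12), this is less than $(v+1)\beta\varphi(2)$, and so less than the weight of any larger set. Every $\alpha$-optimal hitting set therefore encodes an accepted pair that minimizes $W$.

*The decision system.* Apply Lemma 4.1. Every $K$-optimal reduct of the resulting system contains the positive literal $x_i$ iff the $i$-th bit of $\operatorname{lexmax}(\psi)$ is $1$. By [7], this gives both lower bounds. Proposition 4.1 gives completeness for $H(B)$ and $H(B/d)$. □

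We finish with two consequences for algorithms. Call a minimization problem *polynomially bounded* if each instance has a feasible solution, solutions have polynomial size and can be recognized and evaluated in polynomial time, and their values are polynomially bounded nonnegative integers. Examples are dominating set, unweighted MaxSAT (counting unsatisfied clauses), and minimization of the number of attributes or of rules over feasible subsets, for rational $\varepsilon$.

**Corollary 4.1.** Let $\varepsilon\in[0,1)$ be rational, and let $K=H(B)$ or $K=H(B/d)$.

1. Unless $\mathrm P=\mathrm{NP}$, the optimal value of $K$, represented exactly through (1), cannot be computed in polynomial time with logarithmically many NP queries.
2. Unless $\Theta_2^p=\Delta_2^p$, no polynomial time algorithm finds a $K$-optimal reduct using one parallel round of calls to an exact solver for a polynomially bounded problem. Here the algorithm must be correct whichever optimal solutions the solver returns.

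**Proof:**
Consider the system built for $\psi$ in Theorem 4.2.

The constant in claim 3 of Lemma 4.1 can be evaluated at $T=X$. From the optimal value and (13) we can thus compute the optimal $W(y)$ with error below $2^{-l-3}$. By (11), rounding to the nearest multiple of $2^{-l}$ gives $\tau(\operatorname{lexmax}(\psi))$, and hence $\operatorname{lexmax}(\psi)$. The first statement follows from [7].

For the second, suppose that such an algorithm exists, and generate its calls on this system. The sum of their optimal values is polynomially bounded, so logarithmically many NP queries determine it. A final query asks whether some feasible answers with this sum make the algorithm output a set containing $x_l$. Such answers are all optimal, so the query decides the last bit of $\operatorname{lexmax}(\psi)$. This places a $\Delta_2^p$-complete language in $\Theta_2^p$. □

## 5. Conclusions

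We strengthened Theorems 5.6 and 5.8 of [13] from NP-hardness to $\mathrm{FP^{NP}}$-completeness, for every rational threshold, with binary attributes and the least possible number of decision classes. Minimizing the number of rules, or maximizing their arithmetic average strength, gives a membership problem that is only $\Theta_2^p$-complete. Among Rényi costs of integer order, Shannon entropy is the single exception, unless $\Theta_2^p=\Delta_2^p$.

These results concern exact optima. The cost differences in Theorem 4.2 are exponentially small, and this is essential: binary search finds the optimal value to inverse polynomial accuracy with logarithmically many queries. For non-integer orders we proved hardness only. The argument of Proposition 4.1 would there require exact comparison of sums of radicals, and we leave the upper bound open.
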